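# Ranking Losses of Polylogarithmic Order for Welfare Maximization in Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many ads a loss function must compare at once if minimizing it is to maximize welfare over a possibly misspecified class of click-through rate (CTR) models. A loss has order $k$ if each of its terms involves at most $k$ ads of one auction. Training accesses the class through an exact loss minimizer and must return a model in the class. For $m$ auctions with $n$ ads and a constant number of slots, we construct a randomized loss of order $O(\log n\log(nm))$ whose minimizers, with high probability, maximize empirical welfare exactly. This order is optimal up to a factor $O(\log\log m)$. For an absolute constant $c>0$, large $n$, and $n\le m\le\exp(n^c)$, even $\exp(\sqrt m/8)$ adaptively chosen losses of order $c\log n\log m/\log\log m$ can leave only a vanishing fraction of the best welfare in the class. The lower bound rests on a new random restriction theorem for real polynomials. The same argument determines the real probabilistic degree of OR on $n$ bits, for errors $\exp(-n^c)\le\eta\le1/3$, up to a factor $O(\log\log(n/\eta))$.

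## 1. Introduction

An advertising platform ranks ads by the product of a cost-per-click bid and a predicted click-through rate (CTR). The CTR model is trained by minimizing a loss, but it is judged by the welfare of the resulting auctions. Lyu, Feng, Robertson and Koyejo (2023) proposed to close this gap with a pairwise ranking loss. Their loss gives a lower bound on welfare, and the bound is tight for models that rank every pair of ads correctly.

Their analysis assumes that the model class contains the true CTR function. In that case logistic loss also maximizes welfare in the large-sample limit. A welfare-aware loss is most needed when every available model makes mistakes and training must decide which mistakes to accept. Pairwise losses can make this decision badly, because they charge for errors far down the ranking that do not affect the allocation.

One could respond by reweighting the pairs, consulting a teacher, retraining many times, or comparing larger groups of ads. We ask how large the groups must be when all of these options are available. Uniformly approximating the event "this ad wins" by a polynomial in pairwise comparisons takes degree $\Omega(\sqrt n)$ (Nisan and Szegedy, 1994), which suggests groups of polynomial size. The answer for $m$ logged auctions turns out to be about $\log n\cdot\log m$.

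**Our Contributions.** The first two results concern exact minimization of within-auction losses, with the output required to lie in the model class.

- For $K$ slots, we give a randomized loss of order $O((K+\log(nm/\delta))\log n)$. For any model class, one minimization returns an exact maximizer of empirical welfare with probability $1-\delta$ (Theorem 3.1).
- For large $n$ and $n\le m\le\exp(n^c)$, we show that order $\Omega(\log n\log m/\log\log m)$ is necessary. This holds with one slot, a perfect teacher, and $\exp(\sqrt m/8)$ adaptive rounds of training (Theorem 3.2).
- We prove that a degree-$k$ polynomial that is rarely large is also rarely large in mean square on a random subcube with a $1/\mathrm{poly}(k)$ fraction of free coordinates (Theorem 4.1).
- We deduce that the classical $O(\log n\log(1/\eta))$ bound on the real probabilistic degree of OR is optimal up to a factor $O(\log\log(n/\eta))$, for $\exp(-n^c)\le\eta\le1/3$ (Corollary 4.3).

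### 1.1 Related Works

Three lines of research bear on these results.

**Losses for Ad Auctions.** Chapelle (2015), Vasile et al. (2017), and Hummel and McAfee (2017) derive pointwise objectives from a model of the competing bids. Lyu et al. (2023), the closest work to ours, replace that model by pairwise comparisons and suggest weights that imitate the event of winning. Xie (2026) studies how relative CTR errors change the winner. Our concern is competing with the best model in an arbitrary class.

**Reductions and Oracle Complexity.** Balcan et al. (2008) and Beygelzimer et al. (2009) reduce ranking and selection to binary classification. Pu et al. (2026) relate the regrets of pointwise, pairwise, and listwise metrics. Such regret bounds are relative to the Bayes predictor. Hazan and Koren (2016), Daskalakis and Golowich (2024), and Okoroafor (2026) study other learning tasks in which the class is accessed through an oracle.

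**Probabilistic Polynomials.** Our weights use the subsampling construction for OR of Beigel et al. (1991), Tarui (1993), and Aspnes et al. (1994). Making such polynomials one-sided is an idea of Braverman (2010). To our knowledge, the best previous lower bound for OR at constant error was roughly $\sqrt{\log n}$ (Harsha and Srinivasan, 2019; see also Meka et al., 2016). Bhandari et al. (2021) proved a nearly tight bound for products of affine functions and left general polynomials open.

Our restriction theorem is analogous to the switching lemma of Håstad (1986) and to local hyperconcentration in Gaussian space (O'Donnell et al., 2020). Its proof uses the block argument of Peres (2004). It also compares a reweighted degree filtration of the cube with the binomial spectrum. We recall that idea from a 2026 proof of the asymptotic Gotsman–Linial conjecture, attributed to OpenAI and cited here from memory. Lemma A.1 should be regarded as a variant of it, and we prove the lemma in full.

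## 2. Models and Preliminaries

A dataset $\mathcal D$ consists of $m$ auctions with $n\ge2$ ads each. Ad $i$ of auction $t$ has features $x_{ti}$, a bid $b_{ti}\ge0$, and a click indicator $y_{ti}\in\{0,1\}$. As in Lyu et al. (2023), the indicator is available for every ad. Write $v_{ti}=b_{ti}y_{ti}$. The $K\le n$ slots have multipliers $1=\alpha_1\ge\dots\ge\alpha_K\ge0$, and $\alpha_j=0$ for $j>K$.

A CTR model $f$ ranks the ads by $b_{ti}f(x_{ti})$, with ties broken by index. Let $z_{tij}(f)$ indicate that ad $j$ is ranked ahead of ad $i$, and let $r_{ti}(f)=\sum_{j}z_{tij}(f)$. The empirical welfare is

$$
\mathrm{Welfare}_f(\mathcal D)=\frac1m\sum_{t=1}^m\sum_{i=1}^n\alpha_{r_{ti}(f)+1}\,v_{ti}.
$$

We wish to maximize it over a class $\mathcal H$ that need not contain the true CTR function. Logarithms are natural unless a base is shown.

**Definition 2.1 (Order).** A loss has order at most $k$ if it can be written as

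$$
\ell(f)=\sum_{t=1}^m\ \sum_{S\subseteq[n],\,|S|\le k}\ell_{t,S}\big((f(x_{ti}))_{i\in S}\big)
$$

for arbitrary real-valued functions $\ell_{t,S}$.

Logistic loss has order one. The losses of Lyu et al. (2023), including the teacher-weighted ones, have order two.

**Definition 2.2 (Training Procedure).** A training procedure of order $k$ knows $\mathcal D$ and accesses $\mathcal H$ only through an oracle. In each call it submits a loss of order at most $k$ and receives a full description of some minimizer in $\mathcal H$. It may be randomized, adaptive, and computationally unbounded. Its task is to output a model in $\mathcal H$ of high welfare, however the oracle breaks ties.

### 2.1 Welfare and Pairwise Ranking

In the absence of ties, the pairwise loss of Lyu et al. (2023) on one auction equals $\sum_i v_i(2r_i-n+1)$. Minimizing it is equivalent to maximizing $\sum_i v_i(1-r_i)$. This is a lower bound on single-slot welfare because $1-r\le\mathbf 1\{r=0\}$. The bound is loose whenever a clicked ad is ranked third or lower.

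**Example 2.3.** Take three single-slot auctions with ten ads, unit bids, and one clicked ad each. Model $f$ ranks the clicked ad first, first, and last. Model $g$ always ranks it second. The sums of $r$ over clicked ads are $9$ and $3$, so the pairwise loss prefers $g$. Yet $f$ has welfare $2/3$ and $g$ has welfare $0$.

What we need is a lower bound on welfare that is tight at the best model in the class, although we do not know that model.

## 3. Randomized Ranking Losses for Welfare Maximization

Random weights make the bound tight at any one fixed model. Fix $\delta\in(0,1)$ and set $a=8K+\lceil32\log(2nm/\delta)\rceil$. We use two univariate polynomials.

- Let $\psi$ have degree at most $a$, equal $1$ on $\{0,\dots,K-1\}$, and equal $0$ on $\{K,\dots,a\}$.
- Let $\phi$ have degree at most $K$, with $\phi(r)=\alpha_{r+1}$ for $r=0,\dots,K-1$ and $\phi(r)\le0$ for $r=K,\dots,n-1$. To obtain it, interpolate the first $K$ values and subtract a large multiple of $r(r-1)\cdots(r-K+1)$.

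For $s=0,\dots,\lceil\log_2n\rceil$, draw $S_s\subseteq[n]$ by including each index independently with probability $2^{-s}$. Define

$$
w_{ti}(f)=\prod_{s}\psi\Big(\sum_{j\in S_s}z_{tij}(f)\Big)^2,\qquad
\ell^{\rm rand}(f)=-\frac1m\sum_{t,i}v_{ti}\,w_{ti}(f)\,\phi(r_{ti}(f)).
$$

For one slot we may take $\phi(r)=1-r$. Then $\ell^{\rm rand}$ is a weighted version of the pairwise objective in Section 2.1.

**Theorem 3.1.** *The loss $\ell^{\rm rand}$ has order $O((K+\log(nm/\delta))\log n)$. For every draw and every $f$,*

$$
\mathrm{Welfare}_f(\mathcal D)\ge-\ell^{\rm rand}(f),
$$

*and for each fixed $f$ equality holds with probability at least $1-\delta$. Consequently, for every $\mathcal D$ and $\mathcal H$, with probability at least $1-\delta$ every minimizer of $\ell^{\rm rand}$ over $\mathcal H$ maximizes $\mathrm{Welfare}_f(\mathcal D)$ over $\mathcal H$.*

The proof is in Appendix A.1. It takes no union bound over $\mathcal H$. It also applies if a fixed calibration term, such as a multiple of logistic loss, is added to both the loss and negative welfare, provided the latter sum attains its minimum. The loss can be evaluated in polynomial time. It is not convex, and its values can be superpolynomially large.

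### 3.1 Failure of Lower-Order Losses

The factor $\log n$ comes from the possible scales of an ad's rank, and the other logarithm comes from requiring tightness in all auctions at once. One might hope to handle these in separate rounds of training and avoid the product. Our main theorem rules this out.

**Theorem 3.2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $n\le m\le\exp(n^c)$, and*

$$
k\le c\,\frac{\log n\,\log m}{\log\log m}.
$$

*There is a dataset $\mathcal D$ of $m$ single-slot auctions with $n$ ads and unit bids such that, for every training procedure of order $k$ making at most $\exp(\sqrt m/8)$ calls, some class $\mathcal H$ with $|\mathcal H|\le2^{nm}$ and some oracle for it satisfy:*

1. $\max_{f\in\mathcal H}\mathrm{Welfare}_f(\mathcal D)\ge1-n^{-c}$.
2. *With probability at least $0.9$, the procedure fails to output a model in $\mathcal H$ of welfare greater than $2m^{-1/4}$.*

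The proof is in Appendix A.4. Clicks in this dataset are deterministic, so the procedure already has a perfect teacher.

### 3.2 Expected Welfare

Both theorems transfer to auctions drawn independently from a distribution. Ads within an auction may be arbitrarily dependent. Consider classes with $|\mathcal H|\le2^d$, such as models described by $d\ge1$ bits.

**Corollary 3.3.** *(a) Suppose bids lie in $[0,1]$ and $\epsilon\in(0,1)$. With $\lceil2K^2\epsilon^{-2}(d+\log(2/\delta))\rceil$ sampled auctions, one call of order $O((K+\log(nd/(\epsilon\delta)))\log n)$ returns a model whose expected welfare is within $\epsilon$ of the best in $\mathcal H$, with probability at least $1-2\delta$.*

*(b) For an absolute constant $c'>0$, large $n$, and $n^2\le d\le\exp(n^{c'})$, no procedure of order at most $c'\log n\log d/\log\log d$ making at most $\exp(d^{1/4}/9)$ calls has this guarantee for all such classes and distributions. This holds even for $K=1$, $\epsilon=1/2$, $\delta=1/4$, and any sample size.*

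The proof is in Appendix A.5.

## 4. Reducing the Order with Random Restrictions

When each prediction takes one of two values, a loss of order $k$ is a polynomial of degree at most $k$ on a Boolean cube. The polynomials behind Theorem 3.1 are moderate on most inputs and enormous on a few. Lower bounds for bounded polynomials therefore do not apply, and we need a tool that tolerates rare large values.

Polynomials on cubes are taken to be multilinear. Let $\mu_\beta$ be the law of independent Bernoulli$(\beta)$ bits, with expectation $\mathbb E_\beta$ and probability $\Pr_\beta$. A *$(q,\beta)$-restriction* $\rho$ independently leaves each coordinate free with probability $q$ and otherwise fixes it to a Bernoulli$(\beta)$ bit. We write $\mathbb E_\beta[\,\cdot\mid\rho]$ for the average over the free coordinates.

**Theorem 4.1.** *There is an absolute constant $c_0\in(0,1/2]$ such that the following holds. Let $P:\{0,1\}^N\to\mathbb R$ have degree at most $k$, where $k\ge1$. For $\beta\in[1/4,3/4]$, $q\le c_0k^{-30}$, and $B,\eta>0$, a $(q,\beta)$-restriction satisfies*

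$$
\Pr_\rho\big[\mathbb E_\beta[P^2\mid\rho]>B^2/\eta\big]\le12\big(\Pr\nolimits_\beta[|P|>B]+\eta\big).
$$

The proof is in Appendix A.2. Letting $B\to0$ and then $\eta\to0$ gives $\Pr[P|_\rho\not\equiv0]\le12\Pr_\beta[P\ne0]$. So a polynomial that vanishes at most points vanishes identically on most random subcubes. It is essential below that $1/q$ can be polynomial in $k$.

Suppose $P$ is moderate except with probability $\eta$ at every density. Then Theorem 4.1 controls $2^L$ parallel subcubes at once, for $L$ proportional to $\log(1/\eta)$. Taking differences across them lowers the degree by $L$, up to a small error, while retaining a $1/\mathrm{poly}(k)$ fraction of the variables. We can repeat this about $\log N/\log k$ times.

**Theorem 4.2.** *There are absolute constants $c_1>0$ and $N_0$, and for each $N\ge N_0$ a distribution $\nu$ on $\{0,1\}^N$ with no atom heavier than $1/2$, such that the following holds. Let $N^2\le W\le\exp(N^{c_1})$. If $P(0)=0$, $P(e_i)\ge1$ for every unit vector $e_i$, and*

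$$
\deg P\le c_1\frac{\log N\log W}{\log\log W},
$$

*then $\mathbb E_\nu\min\{|P|,W\}\ge N^{1/5}$.*

The proof is in Appendix A.3. In auction terms, a low-order loss that charges one unit for narrowly missing the top slot must charge far more, on average, for other ways of missing it. This remains true after the charges are capped at $W$, so the excess is visible in a finite dataset.

### 4.1 The Probabilistic Degree of OR

Let $\mathrm{pdeg}_\eta(\mathrm{OR}_n)$ be the least $k$ for which some random real polynomial of degree at most $k$ equals $\mathrm{OR}(z)$ with probability at least $1-\eta$ at each $z\in\{0,1\}^n$.

**Corollary 4.3.** *For an absolute constant $c>0$, large $n$, and $\exp(-n^c)\le\eta\le1/3$,*

$$
\mathrm{pdeg}_\eta(\mathrm{OR}_n)\ge c\,\frac{\log n\,\log(1/\eta)}{\log\log(n/\eta)}.
$$

The proof is in Appendix A.6. With the classical upper bound, the probabilistic degree is $(\log n)^{1-o(1)}$ at error $1/3$ and $(\log n)^{2-o(1)}$ at error $1/n$.

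## 5. Conclusion and Future Work

For single-slot auctions in the range of Theorem 3.2, maximizing welfare over an arbitrary class by exact loss minimization takes order $\log n\log m$, up to a factor $O(\log\log m)$. The results are asymptotic, the constants are not optimized, and we make no empirical claim. It remains open to remove the $\log\log m$ factor. Our lower bound also does not cover loss terms that couple different auctions, or procedures that may deploy a model outside the class.

## A. Omitted Proofs

We use the following standard facts, with $j\ge1$.

**(F1)** If $P$ has degree at most $j$ and $\beta\in[1/4,3/4]$, then $\mathbb E_\beta|P|^4\le36^j(\mathbb E_\beta|P|^2)^2$. For real $P$ this is hypercontractivity (O'Donnell, 2014, Theorem 10.21). It extends to values in a Euclidean space by the triangle inequality in $L^2$, applied to the sum of squared coordinates.

**(F2)** Let $p$ be a univariate polynomial of degree at most $2j$ with coefficients in a normed space. If $\|p\|\le1$ at the $2j+1$ equally spaced points from $1/4$ to $3/4$, then the norms of its coefficients sum to at most $500^j$. Indeed, Lagrange interpolation bounds this sum by $\sum_{i=0}^{2j}(8j)^{2j}/(i!(2j-i)!)\le(8e)^{2j}$.

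**(F3)** A real univariate polynomial of degree at most $j$ satisfies Nikolskii's inequality $\max_{[0,1]}|p|\le(j+1)^2\int_0^1|p|$ and the Markov brothers' inequality $|p'(0)|\le2j^2\max_{[0,1]}|p|$.

We also use that $\mathbb E_\beta P$ is a polynomial in $\beta$ of degree at most $\deg P$.

### A.1 Proof of Theorem 3.1

*Proof.* The term indexed by $(t,i)$ is a polynomial of degree at most $K+2a(\lceil\log_2n\rceil+1)$ in the comparisons with ad $i$. Each monomial involves ad $i$ and at most that many other ads. This gives the order.

Write $r=r_{ti}(f)$. If $r<K$, every argument of $\psi$ is less than $K$, so $w_{ti}(f)\phi(r)=\alpha_{r+1}$. If $r\ge K$, then $w_{ti}(f)\phi(r)\le0=\alpha_{r+1}$. Multiplying by $v_{ti}\ge0$ and summing proves the inequality.

Now fix $f$. Equality holds if $w_{ti}(f)=0$ whenever $r\ge K$. For $K\le r\le a$, the factor with $s=0$ vanishes. For $r>a$, choose $s$ with $r2^{-s}\in(a/4,a/2]$. The argument $X$ of that factor is binomial with mean $r2^{-s}$. Since $K\le a/8$, Chernoff's bounds give

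$$
\Pr[X\notin[K,a]]\le e^{-a/32}+e^{-a/12}\le\frac{\delta}{nm}.
$$

A union bound over $(t,i)$ proves the equality claim.

Finally, fix a welfare maximizer $f^*\in\mathcal H$, which exists because welfare takes finitely many values. When equality holds at $f^*$, every minimizer $\hat f$ satisfies

$$
\mathrm{Welfare}_{\hat f}(\mathcal D)\ge-\ell^{\rm rand}(\hat f)\ge-\ell^{\rm rand}(f^*)=\mathrm{Welfare}_{f^*}(\mathcal D).\qquad\square
$$

### A.2 Proof of Theorem 4.1

We first show that the line spanned by a vector-valued polynomial changes little across a typical edge of the cube.

**Lemma A.1.** *Let $F$ be a nowhere-zero polynomial of degree at most $k$ from $\{\pm1\}^M$ to a Euclidean space, and let $u=F/|F|$. For a uniformly random edge $(\sigma,\sigma')$,*

$$
\mathbb E\big[1-\langle u(\sigma),u(\sigma')\rangle^2\big]\le5k^{1/2}M^{-1/4}.
$$

*Proof.* Let $A$ be the adjacency matrix of the cube, and set $A'_{\sigma\sigma'}=A_{\sigma\sigma'}\langle u(\sigma),u(\sigma')\rangle$. Let $\lambda_r$ and $\lambda'_r$ be their eigenvalues in decreasing order. The monomials of degree $j$ are eigenvectors of $A$ with eigenvalue $M-2j$.

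For a real polynomial $p$ of degree at most $j$, put $h=|F|p$. Each coordinate of $pF$ has degree at most $j+k$, so

$$
h^\top A'h=\sum_{\sigma,\sigma'}A_{\sigma\sigma'}\langle(pF)(\sigma),(pF)(\sigma')\rangle\ge(M-2j-2k)\,h^\top h.
$$

These vectors $h$ form a space of dimension $\sum_{i\le j}\binom Mi$. The Courant–Fischer theorem therefore gives $e_r:=\lambda_r-\lambda'_r\le2k$ for every $r$. Both matrices have trace zero, so $\operatorname{avg}_r|e_r|\le4k$.

We have

$$
\lambda_r^2-(\lambda_r')^2\le\min\{\lambda_r^2,2|\lambda_r||e_r|\}\le\sqrt2\,|\lambda_r|^{3/2}|e_r|^{1/2}.
$$

A uniformly chosen $\lambda_r$ is distributed as a sum of $M$ independent signs, so $\operatorname{avg}_r|\lambda_r|^3\le(3M^2)^{3/4}$. By Cauchy–Schwarz,

$$
2^{-M}\operatorname{tr}\big(A^2-(A')^2\big)\le\sqrt{8k}\,(3M^2)^{3/8}\le5k^{1/2}M^{3/4}.
$$

The left side is $M$ times the expectation in the statement. $\square$

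For vectors $\xi,\xi'$, define

$$
\Delta(\xi,\xi')=\frac{|\xi-\xi'|^2}{(1+|\xi|^2)(1+|\xi'|^2)}.
$$

Expanding and using Cauchy–Schwarz shows that $\Delta$ is at most the squared sine of the angle between $(1,\xi)$ and $(1,\xi')$. In particular $\Delta\le1$.

Let $P$ be vector-valued of degree at most $k$. Draw $z\sim\mu_\beta$, and obtain $z'$ by resampling each coordinate independently with probability $\epsilon\in(0,1]$. We claim that

$$
\mathbb E\,\Delta(P(z),P(z'))\le6k^{1/2}\epsilon^{1/4}.\tag{1}
$$

Set $M=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ and draw independent $z^+,z^-\sim\mu_\beta$. Assign each coordinate independently to one of $M$ blocks, each with probability $\epsilon$, or otherwise to no block. For $\sigma\in\{\pm1\}^M$, let $z(\sigma)$ agree with $z^{\sigma_i}$ on block $i$ and with $z^+$ outside the blocks. The endpoints of a random edge then give a pair distributed as $(z,z')$. Apply Lemma A.1 to $F(\sigma)=(1,P(z(\sigma)))$ and average to obtain (1).

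**Lemma A.2.** *Let $P$ be vector-valued of degree at most $k$, where $k\ge1$, and let $\beta\in[1/4,3/4]$. For a $(q,\beta)$-restriction $\rho$, set $V_q=\mathbb E_\beta[|P|^2\mid\rho]$ and $g(q)=\mathbb E[1/(1+V_q)]$. For $q\le1/2$,*

$$
g(0)-g(q)\le1050\,k^2q^{1/15}.
$$

*Proof.* Assume $q>0$, and put $\theta=q^{1/15}$ and $q'=(1-\theta)q$. Draw a free set $T$ of density $q$. Put each element of $T$ into $I$ independently with probability $\theta$, and let $S=T\setminus I$. Draw $z\sim\mu_\beta$ and obtain $z'$ by resampling $I$.

Let $\xi$ and $\xi'$ be the functions obtained from $P$ by fixing the coordinates outside $S$ according to $z$ and $z'$. View them as vectors in $L^2(\mu_\beta)$ on the coordinates $S$. Then $|\xi|^2$ is distributed as $V_{q'}$.

Given $S$, the vector $\xi$ is a polynomial of degree at most $k$ in the other coordinates. Each of those is resampled independently with probability $\theta q/(1-q')\le2\theta^{16}$. Writing $\Delta=\Delta(\xi,\xi')$, inequality (1) gives

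$$
\mathbb E\Delta\le8k^{1/2}\theta^4.\tag{2}
$$

Now condition instead on $T$, $I$, and the values of $z$ outside $T$. The variables $X=1+|\xi|^2$ and $X'=1+|\xi'|^2$ are independent and identically distributed, with mean $Z=1+V_q$. Since $(X-X')^2\le2|\xi-\xi'|^2(|\xi|^2+|\xi'|^2)$, we have conditionally

$$
\mathbb E\frac1X-\frac1Z=\frac1{2Z}\,\mathbb E\frac{(X-X')^2}{XX'}\le\frac2Z\,\mathbb E[\Delta|\xi|^2].\tag{3}
$$

Expand the restriction with free set $T$ as $\sum_{U\subseteq T,\,|U|\le k}c_U\chi_U$ in the orthonormal product basis for $\mu_\beta$. Then $\sum_U|c_U|^2=V_q$. Write $\xi=\xi_0+\xi_1$, where $\xi_0$ collects the terms with $|U\cap I|\le1$.

The vector $\xi_0$ has degree at most one in $z_I$, so (F1) gives $\mathbb E|\xi_0|^4\le36Z^2$ conditionally. Each $U$ satisfies $|U\cap I|\ge2$ with probability at most $k^2\theta^2/2$. Hence, averaging over $I$ as well, $\mathbb E[|\xi_1|^2/Z]\le k^2\theta^2/2$.

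Average (3), and use $|\xi|^2\le2|\xi_0|^2+2|\xi_1|^2$, the bound $\Delta\le1$, Cauchy–Schwarz, and (2). This gives

$$
g(q')-g(q)\le24(\mathbb E\Delta)^{1/2}+2k^2\theta^2\le70k^2\theta^2.
$$

Also $q^{1/15}-(q')^{1/15}=\theta(1-(1-\theta)^{1/15})\ge\theta^2/15$. Iterating $q\mapsto q'$ produces a sequence tending to zero. Since $g$ is a polynomial in $q$, hence continuous, telescoping proves the lemma. $\square$

*Proof of Theorem 4.1.* Take $c_0=(36\cdot1050)^{-15}$, so that the error in Lemma A.2 is at most $1/36$. Rescale so that $B=1$, and put $p=\Pr_\beta[|P|>1]+\eta$. We may assume $p\le1/12$. Let $r=\lfloor1/(8p)\rfloor\ge1/(16p)$.

Apply Lemma A.2 to

$$
\sqrt\eta\,\big(P(z^1),\dots,P(z^r)\big),
$$

where the copies use disjoint variables. Its degree is still at most $k$. With probability at least $7/8$, all copies satisfy $|P|\le1$, and the squared norm is then at most $\eta r\le1/8$. Thus $g(0)\ge7/9$ and $g(q)\ge3/4$.

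Let $\pi=\Pr_\rho[\mathbb E_\beta[P^2\mid\rho]>1/\eta]$. The copies are restricted independently. If this event occurs in any copy, then $V_q>1$. Therefore $g(q)\le\frac12+\frac12(1-\pi)^r$. It follows that $(1-\pi)^r\ge1/2$, so $\pi\le(\log2)/r\le12p$. $\square$

### A.3 Proof of Theorem 4.2

Write $P|_T$ for $P$ with all coordinates outside $T$ set to zero. The next lemma performs one step of degree reduction.

**Lemma A.3.** *Let $L,j,k$ be integers with $2\le2L\le j\le k$. Set $\tau=c_0k^{-30}/(8L)$ and $C=2\cdot500^4$. There is a list of at most $2^L(2j+1)$ numbers $\beta_i\in[0,1]$, depending only on $j,k,L$, with the following property.*

*Let $P$ have degree at most $j$, and let $H$ be the sum of its monomials of degree greater than $j-L$. Let $T$ include each coordinate independently with probability $\tau$. For any $B,\eta>0$, except with probability at most $12\sum_i(\Pr_{\beta_i}[|P|>B]+\eta)$,*

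$$
\mathbb E_\beta(H|_T)^2\le C^j\beta^{j/2}B^2/\eta\qquad\text{for all }\beta\in[0,1].
$$

*Proof.* Independently place each coordinate in $T$ with probability $\tau$, in each of $L$ disjoint blocks with probability $1/(8L)$, or in none of these sets. For $A\subseteq[L]$, let $P_A$ be the polynomial on $T$ obtained by setting the blocks in $A$ to one and all other coordinates outside $T$ to zero. Thus $P_\varnothing=P|_T$.

Fix $A\ne\varnothing$ and one of the $2j+1$ points $\beta$ in (F2). Set $\omega=|A|/(8L)$ and $\kappa=\tau+\omega/\beta<1$. The restriction defining $P_A$ can be generated in two stages. First keep each coordinate with probability $\kappa$ and set the rest to zero. Then apply a $(\tau/\kappa,\beta)$-restriction to the kept coordinates. A coordinate ends up free with probability $\tau$ and equal to one with probability $\omega$, as required.

Since $\tau/\kappa\le8L\tau=c_0k^{-30}$, we may apply Theorem 4.1 after the first stage and average. This gives

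$$
\Pr\big[\mathbb E_\beta P_A^2>B^2/\eta\big]\le12\big(\Pr\nolimits_{\kappa\beta}[|P|>B]+\eta\big).
$$

The numbers $\kappa\beta$, over all choices of $A$ and $\beta$, form the required list. Suppose that none of these bad events occurs.

Define a norm on functions on $\{0,1\}^T$ by $\|G\|_*^2=\max_{\beta\in[0,1]}\mathbb E_\beta G^2$. By (F2), $\|P_A\|_*^2\le500^jB^2/\eta$ for $A\ne\varnothing$.

In $\sum_A(-1)^{|A|}P_A$, a monomial of $P$ cancels unless it meets all $L$ blocks. This sum therefore has degree at most $j-L$. Hence $H|_T$ is also the part of degree greater than $j-L$ of

$$
G=-\sum_{A\ne\varnothing}(-1)^{|A|}P_A,\qquad\text{and}\qquad\|G\|_*^2\le4^L500^jB^2/\eta.
$$

Let $G_i$ be the homogeneous part of $G$ of degree $i$. For $\gamma\in[0,1]$, the value $\sum_i\gamma^iG_i(z)$ is the mean of $G$ after each one in $z$ is retained independently with probability $\gamma$. This thinning maps $\mu_\beta$ to $\mu_{\beta\gamma}$, so Jensen's inequality gives $\|\sum_i\gamma^iG_i\|_*\le\|G\|_*$. Applying (F2) in $\gamma$ yields

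$$
\|H|_T\|_*\le\sum_i\|G_i\|_*\le500^j\|G\|_*.
$$

Finally, $\mathbb E_\beta(H|_T)^2$ is a polynomial in $\beta$ of degree at most $2j$ that is divisible by $\beta^{j-L}$. By (F2), it is at most $\beta^{j-L}500^j\|H|_T\|_*^2$ on $[0,1]$. Combine the bounds and use $L\le j/2$. $\square$

*Proof of Theorem 4.2.* Let $\nu(z)=Z^{-1}\max_\beta\mu_\beta(z)$. By Stirling's formula,

$$
2\le Z=\sum_{r=0}^N\binom Nr\Big(\frac rN\Big)^r\Big(1-\frac rN\Big)^{N-r}=O(\sqrt N).
$$

So every atom is at most $1/2$, and $\nu\ge\mu_\beta/Z$ for every $\beta$. For large $N$, it suffices to derive a contradiction from

$$
\mathbb E_\beta\min\{|P|,W\}\le N^{3/4}\qquad\text{for all }\beta\in[0,1].\tag{4}
$$

Take $c_1=10^{-7}$, $k=\deg P$, $L=\lfloor(\log W)/1000\rfloor$, and $\eta=W^{-1/2}$. For large $N$ we have $k\le\log^2W$ and $2L\ge(\log W)/1000$. By (4) and $W\ge N^2$, we have $\Pr_\beta[|P|>W]\le\eta$ for all $\beta$.

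*Step 1: descending through the scales.* Let $P_s$ consist of the monomials of $P$ of degree at most $k-sL$. Let $J$ be the first $s\ge0$ with $k-sL<2L$. Then $J\le k/L$, and $P_J$ has the same linear terms as $P$.

Take $\tau$ and $C$ as in Lemma A.3, and define the absolute constant $\beta_*$ by $C\sqrt{\beta_*}=e^{-7000}$. Start with $R_0=[N]$. For $s<J$, draw $T_s\subseteq R_s$ at density $\tau$, and then draw $R_{s+1}\subseteq T_s$ at density $\beta_*$. Let $\mathcal G_s$ be the event that

$$
\mathbb E_\beta\big((P_s-P_{s+1})|_{T_s}\big)^2\le W^{-4}\qquad\text{for all }\beta\le\beta_*,
$$

and let $\mathcal A_s=\bigcap_{s'<s}\mathcal G_{s'}$.

Fix any $\beta$ and $s\le J$. Draw $z$ from $\mu_\beta$ on $R_s$, with zeros elsewhere. For $s'<s$, conditionally on the history through $T_{s'}$, the vector $z$ has law $\mu_{\beta'}$ on $T_{s'}$ for some $\beta'\le\beta_*$. Using $\mathbf 1_{\mathcal A_s}\le\mathbf 1_{\mathcal G_{s'}}$ and summing over $s'$, we obtain

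$$
\mathbb E\big[\mathbf 1_{\mathcal A_s}|P(z)-P_s(z)|\big]\le sW^{-2}.\tag{5}
$$

Unconditionally, $z$ has independent, identically distributed coordinates on $[N]$. Hence

$$
\Pr\big[\mathcal A_s\text{ and }|P_s(z)|>2W\big]\le\eta+sW^{-3}\le2\eta.\tag{6}
$$

For $s<J$, condition on the history through $R_s$. Apply Lemma A.3 to $P_s|_{R_s}$ with $j=k-sL$ and $B=2W$. Its conclusion implies $\mathcal G_s$, because

$$
(C\sqrt{\beta_*})^j\cdot4W^{5/2}\le4W^{-9/2}\le W^{-4}.
$$

Averaging over histories in $\mathcal A_s$ and using (6) gives $\Pr[\mathcal A_s\setminus\mathcal G_s]\le36\cdot2^L(2k+1)\eta$. Since $2^L\le W^{1/1000}$, summing over $s$ shows that $\Pr[\mathcal A_J]=1-o(1)$.

*Step 2: choosing the remaining coordinates.* For large $N$,

$$
\tau\beta_*\ge(\log W)^{-62},\qquad J\le2000c_1\frac{\log N}{\log\log W}.
$$

Each coordinate thus belongs to $R_J$ independently with probability at least $N^{-1/20}$. So $|R_J|\ge N^{9/10}$ with probability $1-o(1)$.

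Write $\bar{\mathbb E}=\int_0^1\mathbb E_\beta\,d\beta$. By (4) and (5), the expectation of $\mathbf 1_{\mathcal A_J}\bar{\mathbb E}\min\{|(P_J|_{R_J})|,W\}$ is at most $N^{3/4}+1$. By Markov's inequality, we can fix a set $R$ such that $G=P_J|_R$ satisfies

$$
|R|\ge N^{9/10},\qquad\deg G\le2L,\qquad\bar{\mathbb E}\min\{|G|,W\}\le4N^{3/4}.\tag{7}
$$

*Step 3: removing the cap.* Apply (F2) to $\mathbb E_\beta G^4$, then (F1), and then (F3) to $\mathbb E_\beta G^2$. This gives

$$
\bar{\mathbb E}G^4\le\Lambda(\bar{\mathbb E}G^2)^2,\qquad
\Lambda=500^{4L}36^{2L}(4L+1)^4\le e^{40L}\le W^{1/25}.
$$

Let $\sigma=\bar{\mathbb E}|G|$, which is positive because $G\not\equiv0$. Hölder's inequality gives $(\bar{\mathbb E}G^2)^3\le\sigma^2\bar{\mathbb E}G^4$, so $\bar{\mathbb E}G^2\le\Lambda\sigma^2$.

For $y\ge0$ we have $\min\{y,W\}\ge y-y^2/(4W)$. Apply this to $y=\lambda|G|$ with $\lambda=\min\{1,W/(\Lambda\sigma)\}$ to get

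$$
\bar{\mathbb E}\min\{|G|,W\}\ge\tfrac34\min\{\sigma,W/\Lambda\}.
$$

Since $W/\Lambda\ge N^{1.9}$, inequality (7) forces $\sigma\le6N^{3/4}$.

The polynomial $p(\beta)=\mathbb E_\beta G$ has degree at most $2L$. It satisfies $\int_0^1|p|\le\sigma$ and $p'(0)=\sum_{i\in R}P(e_i)\ge|R|$. By (F3),

$$
N^{9/10}\le8L^2(2L+1)^2\cdot6N^{3/4}.
$$

This is false for large $N$, because $L\le N^{c_1}$. $\square$

### A.4 Proof of Theorem 3.2

*Proof.* Set

$$
N=\lfloor n^{1/8}\rfloor,\qquad W=m^{1/4},\qquad m_0=\lceil m^{3/4}\rceil,\qquad\gamma=2N^{-1/5}.
$$

For small enough $c$ and large enough $n_0$, Theorem 4.2 applies to $N$, $W$, and degree $k$.

*The instance.* All ads have distinct features and unit bids. In each auction, one ad has CTR one and is clicked, and the others have CTR zero. Designate $N$ of the others as rivals.

Identify a table $z\in(\{0,1\}^N)^m$ with the following model. It predicts $1/2$ for each clicked ad, $3/4$ for rival $j$ of auction $t$ when $z_{tj}=1$, and $1/4$ otherwise. Its welfare is the fraction of zero rows in $z$.

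Let $\mathcal H_0$ consist of all tables with at most $m_0$ zero rows. These have welfare at most $2m^{-1/4}$. Draw $z^*$ with independent rows, each zero with probability $1-\gamma$ and otherwise drawn from $\nu$. Put $\mathcal H=\mathcal H_0\cup\{z^*\}$.

Fix an oracle for $\mathcal H_0$. The oracle for $\mathcal H$ returns the same answer unless $z^*$ has strictly smaller loss, in which case it returns $z^*$.

*One call.* Fix a loss of order at most $k$. On tables it equals $\sum_t\ell_t(z_t)$ with $\deg\ell_t\le k$. Subtract constants so that $\ell_t(0)=0$. Put $g_t=\min_{y\ne0}\ell_t(y)$ and $S=\{t:g_t>0\}$. If $|S|\le m_0$, then $\mathcal H_0$ contains a table minimizing every row, and $z^*$ is not returned.

Otherwise, let $S'$ be $S$ with the $m_0$ indices of largest $g_t$ removed. Consider the table that is zero on $S\setminus S'$ and uses a best nonzero row elsewhere. It lies in $\mathcal H_0$ and has loss $\sum_{t\notin S}g_t+\sum_{t\in S'}g_t$.

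For $t\notin S$ we have $\ell_t(z_t^*)\ge g_t$. For $t\in S$, the polynomial $\ell_t/g_t$ is zero at the origin and at least one elsewhere. By Theorem 4.2, the independent variables

$$
Y_t=\min\{\ell_t(z^*_t)/g_t,\,W\}\in[0,W]
$$

have mean at least $\gamma N^{1/5}=2$. The oracle can return $z^*$ only if $\sum_{t\in S}g_tY_t<\sum_{t\in S'}g_t$.

Let $g$ be the $m_0$-th largest $g_t$, and put $\omega_t=\min\{g_t/g,1\}$ for $t\in S$. Then $\sum_{t\in S}\omega_t\ge m_0$, and the preceding event implies

$$
\sum_{t\in S}\omega_tY_t<\sum_{t\in S}\omega_t\le\frac12\,\mathbb E\sum_{t\in S}\omega_tY_t.
$$

By Chernoff's bound, its probability is at most $\exp(-m_0/(4W))\le\exp(-\sqrt m/4)$.

*Adaptive calls.* Fix the procedure's randomness and run it with the oracle for $\mathcal H_0$. This determines a list of losses and an output, all independent of $z^*$. The run on $\mathcal H$ is identical unless one of these losses returns $z^*$. By a union bound, that has probability at most $\exp(-\sqrt m/8)$.

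The fixed output equals $z^*$ with probability at most $(1-\gamma/2)^m$, because the atoms of $\nu$ are at most $1/2$. Also, $z^*$ has welfare at least $1-2\gamma\ge1-n^{-c}$, except with probability at most $\exp(-\gamma m/3)$.

All three probabilities tend to zero. Averaging over the procedure's randomness, some $z^*$ of welfare at least $1-n^{-c}$ is output with probability at most $0.1$. This choice proves the theorem. $\square$

### A.5 Proof of Corollary 3.3

*Proof.* (a) The welfare of one auction lies in $[0,K]$. By Hoeffding's inequality and a union bound, all models have empirical welfare within $\epsilon/2$ of their expected welfare, except with probability $\delta$. Now apply Theorem 3.1.

(b) Set $m=\lfloor d/n\rfloor$, so that $m\ge\max\{n,\lfloor\sqrt d\rfloor\}$ and $nm\le d$. Use the uniform distribution on the $m$ auctions of Theorem 3.2. Expected welfare then equals welfare on that dataset. A procedure that knows the dataset can simulate any number of samples, and adding losses on repeated auctions does not increase the order. For large $n$ and small $c'$, the order and the number of calls meet the hypotheses of Theorem 3.2, which gives the claim. $\square$

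### A.6 Proof of Corollary 4.3

*Proof.* First suppose $\eta\le n^{-2}$. Take $N=n$ and $W=1/\eta$, and draw $P$ from an $\eta$-error probabilistic polynomial for OR. With probability at least $1-(n+1)\eta>1/2$, it is correct at the origin and at every unit vector. With probability at least $1/2$, its error under $\nu$ is at most $2\eta$. Fix a polynomial with both properties. Then

$$
\mathbb E_\nu\min\{|P|,W\}\le1+2\eta W=3<n^{1/5}.
$$

Theorem 4.2 gives $\deg P>c_1\log n\log(1/\eta)/\log\log(1/\eta)$.

Now suppose $n^{-2}<\eta\le1/3$. Apply the multilinear polynomial for majority to an odd number $s$ of independent copies. If most copies are correct, the result is correct whatever real values the others take. This is because the majority polynomial becomes constant once those inputs are fixed.

The error is at most $(4\eta(1-\eta))^{s/2}$, which is at most $n^{-2}$ for some $s=O(\log n/\log(1/\eta))$. The degree grows by a factor of at most $s$. The first case therefore gives

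$$
s\cdot\mathrm{pdeg}_\eta(\mathrm{OR}_n)=\Omega\!\left(\frac{\log^2n}{\log\log n}\right),
$$

and dividing by $s$ completes the proof. $\square$
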